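# NestRA: A Nested Random Allocation That Serves All Heterogeneous Clients for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Random layer allocation lets clients with different memory sizes fine-tune one foundation model. In each round, a client of depth $L_n$ trains adapters on a fresh random subset of the $L$ layers. The frozen layers must travel with the adapters, and they are far larger. We determine exactly how many frozen layers the server must broadcast per round. The minimum is $\max_n L_n(L-L_n)/L\le L/4$, which is what the most demanding client needs on its own. It is attained, for any number of clients and any depths, by NestRA, an online rule that uses no coding. Every client receives independent uniform subsets, exactly as in FedRA, yet the new layers of all clients always lie among the new layers of one of them. For comparison, when all depths occur, FedRA's independent allocation costs about $L$ without coding and at least about $L/2$ with any code. The best allocation without memory costs about $L/2$ without coding and $L/3$ with it. We also prove a convergence guarantee, and characterize the slower re-allocation laws for which the one-client price is attainable.

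## 1. Introduction

Federated learning [1] trains a shared model on data that stay with the clients. Federated tuning makes this affordable for foundation models by freezing the pre-trained weights and exchanging only small adapters such as LoRA [2].

Clients often cannot hold the whole model. Depth-based methods [3, 4] give a weak client the first few layers, so the last layers never learn from its data. FedRA, by Su, Li and Xue [5], removes this imbalance by giving each client a new random subset of the layers in every round.

This remedy has a cost that adapter counts do not show. As the authors of FedRA stress, the frozen layers must be dispatched with their adapters. Their main experiment has 12 layers and client depths 12, 10, 8, 6, 4 and 3. Even if every client keeps the layers it can reuse, the server sends 12.25 frozen layers per round on average, which is more than the entire model. We therefore ask: **what is the least the server must send so that every client still receives a fresh, uniformly random subnetwork in every round?**

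Two standard remedies help only in part. Broadcasting each requested layer once reduces 12.25 to 8.19. Coding against the layers that clients already hold can reduce it further, but we show that no code gets below 4.67.

We change the allocation instead. The process seen by each client is prescribed, but the dependence between clients is free. NestRA uses this freedom to reach 3 layers per round, which is what the depth-6 client would need if it were alone. Our contributions are the following.

- We find the exact minimum broadcast cost of random allocation for every model depth and every client population, and give an explicit rule that attains it (Theorem 1). With rare restarts, training keeps the $O(1/\sqrt T)$ rate (Theorem 2).
- We bound, and in most cases determine, the best cost of independent and of memoryless allocations. Coding cannot replace NestRA's use of the previous round (Theorem 3).
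- We give a necessary and sufficient condition for the one-client price under any symmetric re-allocation law (Theorem 4).

## 2. Related Work

**Training with Heterogeneous Clients.** Sub-models can be fixed [3, 4, 6], rolling [7] or random [5]. Convergence is studied in [8, 9]. Deng et al. [9] obtain an $O(1/\sqrt T)$ rate for the mask-averaged objective, which is also the objective we use. Verardo et al. [10] use codes to choose diverse masks. These works do not minimize the traffic caused by changing the masks.

**Coded Delivery.** Broadcasting to receivers with side information is index coding [11, 12], which underlies coded caching [13]. The closest problem to ours is coded data shuffling [14, 15, 16], in which data are re-partitioned among workers and the new assignment is given. Song et al. [17] let the server choose the assignment, at the price of a less random shuffle. We also let the server choose, but preserve each client's law exactly. Our lower bounds start from the acyclic bound of [12], and our coded baselines use the standard XOR and erasure-code constructions of this literature.

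**Couplings.** Suppose each layer were held independently with probability $p$, without a hard memory limit. The rounds in which a layer is downloaded would then follow Shearer's measure [18] on a path, with parameter $p(1-p)\le 1/4$; see also [19]. These measures are independent thinnings of one another, which suggests our constant. Thinning does not respect a hard memory limit, so a different construction is needed. We chain our levels by the intertwining argument of [20, 21], as in multilevel particle dynamics [22]. Nested memory contents also appear in stack algorithms for paging [23]. To our knowledge, the link between levels (Lemma 1) and the resulting optimal costs are new.

## 3. The Proposed NestRA

### 3.1 Problem Setting

The model has layers $[L]=\{1,\dots,L\}$, each an arbitrary string of $F$ bits. Client $n\in[N]$ has room for exactly $L_n$ layers, where $1\le L_n\le L$. In round $t$ it holds the set $S_{n,t}$, so it must download
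$$U_{n,t}=S_{n,t}\setminus S_{n,t-1}.$$
An allocation is **faithful** if, for each $n$, the sets $S_{n,0},S_{n,1},\dots$ are independent uniform $L_n$-subsets of $[L]$. This is the process a client sees in FedRA.

All parties know the allocation, for example through a shared seed. In each round the server broadcasts one message, whose length may depend on the allocation but not on the contents of the layers. Each client must recover its new layers from this message and the layers it held in the previous round. Delivery is **plain** if the message consists of the layers in $\bigcup_nU_{n,t}$, and **coded** if it may be arbitrary. The **cost** of a round is the expected message length divided by $F$. We do not count the adapters.

### 3.2 The Overall Framework

Let $k_1<\dots<k_m$ be the distinct client depths below $L$, and put $k_{m+1}=L$. The server maintains nested sets
$$S^1_t\subset\dots\subset S^m_t\subset S^{m+1}_t=[L],\qquad |S^i_t|=k_i,$$
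and clients of depth $k_i$ hold $S^i_t$. At $t=0$, each $S_0^i$ is a uniform subset of $S_0^{i+1}$.

In each later round the server treats $i=m,\dots,1$ in this order. Write
$$A=S^i_{t-1},\quad A^+=S^{i+1}_{t-1},\quad B^+=S^{i+1}_t,\quad k=k_i,\quad k'=k_{i+1},\quad c=k'-k.$$
The new set $B=S^i_t$ is chosen with fresh randomness in steps ❶–❸.

❶ **Deal keys.** Draw $L-k$ independent uniform keys from $[0,1]$. Deal the $c$ smallest, in random order, to the layers of $A^+\setminus A$. Deal the others, in random order, to the layers outside $A^+$.

❷ **Pass keys.** The layers of $B^+\setminus A$ keep their keys. Choose a uniformly random matching of maximum size between the layers outside $A\cup B^+$ and the layers of $A\cap B^+$, and pass the keys of the former to the latter. Any unmatched layer of $A\cap B^+$ receives a fresh uniform key.

❸ **Select.** Obtain $B$ from $B^+$ by removing the $c$ layers with the smallest keys.

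❹ **Broadcast.** When all levels are chosen, send the requested layers in plain form. A client first discards the layers it no longer needs, so it requires no spare memory.

For example, let $L=4$, $A=\{w\}$ and $A^+=\{w,x\}$, and let $B^+$ be uniform. The small client stays at $w$ with probability $1/4$ and never moves to $x$, which will not be broadcast. It moves to each remaining layer with probability $3/8$. Its own history does not reveal which layer is $x$, so from its point of view every layer has probability $1/4$.

### 3.3 Optimality

**Theorem 1.** *For every $L$ and all depths $L_1,\dots,L_N$:*

*(a) NestRA is faithful.*

*(b) There is a client $n^*$, of depth closest to $L/2$, such that almost surely $U_{n,t}\subseteq U_{n^*,t}$ for all $n$ and $t$. Every round therefore costs*
$$R^*=\max_n\frac{L_n(L-L_n)}{L}\le\frac L4 .$$

*(c) Under any faithful allocation and any coded delivery, every round costs at least $R^*$.*

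All proofs are in the supplementary material. The theorem has two consequences. 1) Once the most demanding client is served, further clients are free, whatever their number and depths. 2) The optimum holds for every finite $L$ and needs neither coding nor knowledge of future rounds.

### 3.4 Convergence

NestRA correlates one client's present with other clients' pasts, so convergence needs an argument. Let $f_{n,S}(\mathbf r)$ be the loss of client $n$ on subnetwork $S$ with adapters $\mathbf r$. For weights $c_n\ge0$ with sum one, consider
$$\mathbf r_{t+1}=\mathbf r_t-\eta\sum_nc_n\nabla f_{n,S_{n,t}}(\mathbf r_t),\qquad \Phi=\sum_nc_n\,\mathbb E_Sf_{n,S},$$
where $S$ is a uniform $L_n$-subset.

This covers the objective that FedRA follows. With independent rows of its allocation matrix, the expected aggregation weight of client $n$ on a layer it holds depends on neither the layer nor the subset. FedRA's expected one-step update is therefore a multiple of $-\nabla\Phi$ for suitable $c_n$.

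To **restart** NestRA means to draw the nested sets afresh, as at $t=0$.

**Theorem 2.** *Suppose each $f_{n,S}$ is nonnegative and has an $h$-Lipschitz gradient of norm at most $H$. Suppose also that $\mathbb E_S\|\nabla f_{n,S}-\mathbb E_S\nabla f_{n,S}\|^2\le\delta^2$ everywhere. Restart NestRA every $\tau$ rounds. The allocation remains faithful, its average cost is at most $R^*+L/(2\tau)$, and for $\eta\le1/(6h\tau)$ and $T$ divisible by $\tau$,*
$$\frac\tau T\sum_{b=0}^{T/\tau-1}\mathbb E\|\nabla\Phi(\mathbf r_{b\tau})\|^2\le\frac{2\Phi(\mathbf r_0)}{\eta T}+3h\eta\delta^2+h^2\eta^2\tau^2H^2 .$$

With $\eta=1/(h\sqrt T)$ and $\tau$ of order $T^{1/4}$, the rate is $O(1/\sqrt T)$ and the cost tends to $R^*$. Correlation does have a price: the mask variance $\delta^2$ is not reduced by averaging over clients, as it would be with independent rows.

## 4. Comparisons

The numbers in this section are calculated from formulas. We report no training experiments.

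### 4.1 Baselines

We compare with two classes of faithful allocations. **1) Independent:** all sets $S_{n,t}$ are independent, which is FedRA with uniformly drawn allocation matrices. **2) Memoryless:** the allocations of different rounds are i.i.d., but clients may be correlated within a round.

### 4.2 The Main Results

Put $p_n=L_n/L$ and order the clients so that $p_1\le\dots\le p_N$. Put $k_0=0$ and $\Delta_i=(k_i-k_{i-1})/L$.

**Theorem 3.**

*(a) Independent allocation has plain cost $L\big(1-\prod_n(1-p_n(1-p_n))\big)$. Its best coded cost lies between $R_{\rm ind}$ and $R_{\rm ind}+2^N\sqrt L$, where*
$$R_{\rm ind}=L\sum_np_n(1-p_n)\prod_{l<n}(1-p_l)^2 .$$

*(b) The least plain cost of a memoryless allocation is $\frac L2\big(1-\sum_{i=1}^{m+1}\Delta_i^2\big)$.*

*(c) The least coded cost of a memoryless allocation is at most $L/3+6\sqrt L$. It is at least $(L-1)/3$ if every depth $1,\dots,L$ occurs.*

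| Client depths ($L=12$) | FedRA, unicast | FedRA, plain | FedRA, any code | Best memoryless, plain | NestRA |
|---|---|---|---|---|---|
| 12, 10, 8, 6, 4, 3 | 12.25 | 8.19 | ≥ 4.67 | 4.92 | **3** |
| five clients of each of these depths | 61.25 | 11.96 | ≥ 5.12 | 4.92 | **3** |
| 10, 10, 6, 6, 4, 4 | 14.67 | 8.97 | ≥ 4.61 | 4.33 | **3** |

*Table 1. Frozen layers sent per round when every client is re-allocated in every round.*

### 4.3 Extreme Heterogeneous Scenarios

**1) Every depth occurs.** With one client of each depth $1,\dots,L$, Theorems 1 and 3 give the following limits for the cost divided by $L$.

| Allocation | Plain | Coded |
|---|---|---|
| Independent | $1$ | at least $1/2$ |
| Best memoryless | $1/2$ | $1/3$ |
| Best faithful (NestRA) | $1/4$ | $1/4$ |

*Table 2. Fraction of the model broadcast per round as $L\to\infty$.*

Here NestRA is a card shuffle. For every $k$, the set of the top $k$ cards is independent of its own past, yet only about a quarter of the cards move up. A server that runs this shuffle does not need to know the client depths.

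**2) No client holds the full model.** NestRA then trains only $k_m$ layers in a given round. Some loss of coverage is unavoidable at this cost. If $N$ clients of depth $L/N$ must cover all layers in every round, every faithful scheme costs at least $(N/2)R^*$ (Section A).

**3) Depths change between rounds.** The one-client price can then be unattainable. Let $L=4$. A client growing from depth 3 to depth 4 needs exactly one layer. A client staying at depth 2 needs 0, 1 or 2 layers with probabilities $1/6$, $2/3$ and $1/6$. Both means are 1, but the message must be as long as the larger demand, so it costs at least $7/6$.

### 4.4 More Results

A server with less bandwidth may refresh the subnetworks more slowly. Let $\nu$ be a law on permutations of $[L]$ that is invariant under conjugation. Call an allocation **$\nu$-faithful** if each client's sets, taken alone, follow the chain $S_t=\pi_t(S_{t-1})$ from a uniform start, with $\pi_t$ i.i.d. from $\nu$. FedRA corresponds to uniform $\nu$. For $\pi\sim\nu$ and $|S|=k$, let $u_k=|\pi(S)\setminus S|$.

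**Theorem 4.** *The following are equivalent.*

*(i) For every choice of depths, some $\nu$-faithful allocation and some coded delivery have cost $\max_n\mathbb Eu_{L_n}$.*

*(ii) The variable $u_{k+1}$ stochastically dominates $u_k$ whenever $2k+1\le L$.*

*Under (ii), this cost is optimal and is attained by an online allocation with plain delivery. Condition (ii) holds if $\pi$ uniformly permutes a uniformly chosen set of $z$ layers, where $2\le z\le L$. The optimal cost is then $\frac{z-1}{L-1}R^*$.*

The condition can fail. If $L\ge4$ is even and $\pi$ swaps the pairs of a random perfect matching, then $u_1=1$ always, while $u_2=0$ with positive probability.

## 5. Conclusions

Random allocation need not re-send the model in every round. A suitable nesting serves all clients with the downloads of one, leaves each client's law unchanged, and cannot be improved by coding. We leave open the optimal cost under changing depths or coverage constraints, the exact coded cost of independent allocation for large $N$, and the empirical effect of nesting on accuracy.

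## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] R. Liu et al. No one left behind: Inclusive federated learning over heterogeneous devices. KDD, 2022.

[4] M. Kim et al. DepthFL: Depthwise federated learning for heterogeneous clients. ICLR, 2023.

[5] S. Su, B. Li, X. Xue. FedRA: A random allocation strategy for federated tuning to unleash the power of heterogeneous clients. arXiv:2311.11227, 2023.

[6] E. Diao, J. Ding, V. Tarokh. HeteroFL. ICLR, 2021.

[7] S. Alam, L. Liu, M. Yan, M. Zhang. FedRolex. NeurIPS, 2022.

[8] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters. NeurIPS, 2023.

[9] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.

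[10] G. Verardo et al. Fast server learning rate tuning for coded federated dropout. arXiv:2201.11036, 2022.

[11] Y. Birk, T. Kol. Coding on demand by an informed source. IEEE Trans. Inf. Theory, 2006.

[12] Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol. Index coding with side information. IEEE Trans. Inf. Theory, 2011.

[13] M. Maddah-Ali, U. Niesen. Decentralized coded caching attains order-optimal memory-rate tradeoff. IEEE/ACM Trans. Netw., 2015.

[14] K. Lee et al. Speeding up distributed machine learning using codes. IEEE Trans. Inf. Theory, 2018.

[15] M. Attia, R. Tandon. Near optimal coded data shuffling for distributed learning. IEEE Trans. Inf. Theory, 2019.

[16] A. Elmahdy, S. Mohajer. On the fundamental limits of coded data shuffling for distributed machine learning. IEEE Trans. Inf. Theory, 2020.

[17] L. Song, C. Fragouli, T. Zhao. A pliable index coding approach to data shuffling. IEEE Trans. Inf. Theory, 2020.

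[18] J. Shearer. On a problem of Spencer. Combinatorica, 1985.

[19] A. Holroyd, T. Liggett. Finitely dependent coloring. Forum Math. Pi, 2016.

[20] L. C. G. Rogers, J. Pitman. Markov functions. Ann. Probab., 1981.

[21] P. Diaconis, J. Fill. Strong stationary times via a new form of duality. Ann. Probab., 1990.

[22] A. Borodin, P. Ferrari. Anisotropic growth of random surfaces in 2+1 dimensions. Comm. Math. Phys., 2014.

[23] R. Mattson, J. Gecsei, D. Slutz, I. Traiger. Evaluation techniques for storage hierarchies. IBM Systems Journal, 1970.

# Supplementary Material

## A. Proof of Theorem 1

Fix $k<k'$ and transition kernels $P$ and $P^+$ on $k$-sets and $k'$-sets. A **link** is a randomized rule that maps $(A,A^+,B^+)$ to a $k$-set $B\subset B^+$ and has the following property for every fixed $A$. If $A^+$ is a uniform $k'$-superset of $A$ and $B^+\sim P^+(A^+,\cdot)$, then $B\sim P(A,\cdot)$, and given $B$, the set $B^+$ is a uniform $k'$-superset of $B$.

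**Lemma 1.** *Steps ❶–❸ form a link for the kernels that draw an independent uniform set. Moreover, almost surely,*
$$B\setminus A\subseteq B^+\setminus A^+\ \text{ if }k+k'\le L,\qquad B\setminus A\supseteq B^+\setminus A^+\ \text{ if }k+k'\ge L .$$

*Proof.* Fix $A$, let $A^+$ be a uniform superset, and condition on $B^+$, which is independent of $A^+$. Then $A^+\setminus A$ is a uniform $c$-subset of $A^c$. Step ❶ therefore assigns the sorted keys to $A^c$ by a uniform bijection independent of their values, so the keys on $A^c$ are i.i.d. The matching in step ❷ depends only on $A$, $B^+$ and fresh randomness, so the keys on $B^+$ are i.i.d. too. Hence $B$ is a uniform $k$-subset of $B^+$. Since $B^+$ is uniform, $(B,B^+)$ is a uniform nested pair, which is the link property.

For the inclusions, let $\mathcal K$ be the set of the $L-k$ keys on $A^c$, and $\mathcal K'$ the set of the $k'$ keys on $B^+$. By step ❷, $\mathcal K'\subseteq\mathcal K$ if $k'\le L-k$, and $\mathcal K'\supseteq\mathcal K$ if $k'\ge L-k$. Both download sets lie in $B^+\setminus A$. A layer $j\in B^+\setminus A$ has the same key in $\mathcal K$ and $\mathcal K'$, and

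- $j\in B^+\setminus A^+$ if and only if at least $c$ keys of $\mathcal K$ are smaller than its key;
- $j\in B\setminus A$ if and only if at least $c$ keys of $\mathcal K'$ are smaller than its key.

Both inclusions follow. ∎

**Lemma 2.** *Let $(S_t^+)$ be a $P^+$-chain with uniform start, and let $S_0$ be a uniform $k$-subset of $S_0^+$. Obtain $S_t$ from $(S_{t-1},S_{t-1}^+,S_t^+)$ by a link. Suppose all these choices use fresh randomness independent of the whole trajectory $(S_t^+)$. Then $(S_t)$ is a $P$-chain with uniform start.*

*Proof.* Let $\mathcal H_t=(S_0,\dots,S_t)$. We show by induction that, given $\mathcal H_t$, the set $S_t^+$ is a uniform superset of $S_t$. This holds for $t=0$, and $S_0$ is uniform.

The history $\mathcal H_t$ is a function of $S_0^+,\dots,S_t^+$ and independent randomness. So, given $\mathcal H_t$ and $S_t^+$, we have $S_{t+1}^+\sim P^+(S_t^+,\cdot)$. Conditionally on $\mathcal H_t$, the definition of a link thus applies with $A=S_t$. It gives $S_{t+1}\sim P(S_t,\cdot)$, and it gives the induction claim at time $t+1$. ∎

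The next lemma is the acyclic bound of [12] in our notation.

**Lemma 3.** *Order the clients arbitrarily. Let $\phi_j$ and $\phi_j'$ be the first client holding layer $j$ before and after a round, or $\infty$ if there is none. The message has at least $F|W|$ bits, where $W=\{j:\phi_j'<\phi_j\}$.*

*Proof.* Fix the contents of the layers outside $W$. We show by induction on $n$ that the message determines all layers that client $n$ holds after the round. A layer $j\in W$ that it held before has $\phi_j'<\phi_j\le n$, so that layer is already determined. The client's old memory is therefore determined, and together with the message it determines the new one.

Every $j\in W$ has $\phi'_j<\infty$. The message thus determines all layers of $W$ and takes at least $2^{F|W|}$ values. ∎

*Proof of Theorem 1.* (a) The constant sequence $S_t^{m+1}=[L]$ is trivially i.i.d. and uniform. Level $i+1$ never uses the randomness of lower levels. Apply Lemmas 1 and 2 for $i=m,\dots,1$.

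(b) Assume $m\ge1$, since otherwise nothing is downloaded. Let $U^i=S^i_t\setminus S^i_{t-1}$, and let $i^*$ be the first index with $k_i+k_{i+1}>L$. These sums increase with $i$, so Lemma 1 gives
$$U^1\subseteq\dots\subseteq U^{i^*}\supseteq\dots\supseteq U^{m+1}=\varnothing .$$
By (a), $\mathbb E|U^i|=k_i(L-k_i)/L$. Hence $k_{i^*}$ maximizes this expression, and the cost is $R^*$.

(c) Placing client $n$ first in Lemma 3 gives $U_{n,t}\subseteq W$. Take expectations. ∎

For the coverage claim in Section 4.3, each layer has exactly one holder. Apply Lemma 3 to an order and to its reverse. Every layer that changes holder is counted in one of the two, so twice the cost is at least $\sum_n\mathbb E|U_{n,t}|=NR^*$.

## B. Proof of Theorem 2

The blocks between restarts are independent and each is faithful, so the whole allocation is faithful. A restart round costs less than $L/2$, by the calculation in Section C(b).

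Condition on the model $\mathbf r$ at the start of a block, which is independent of that block's allocation. Put $g=\nabla\Phi(\mathbf r)$. The model at the end of the block is $\mathbf r^+=\mathbf r-\eta(\tau g+\xi+e)$, where
$$\xi=\sum_nc_n\sum_{t\in\text{block}}\big(\nabla f_{n,S_{n,t}}(\mathbf r)-\mathbb E_S\nabla f_{n,S}(\mathbf r)\big)$$
and $e$ accounts for the movement of the model within the block.

For each $n$, the inner sum has i.i.d. centered terms. Hence $\mathbb E\xi=0$, and Minkowski's inequality gives $\mathbb E\|\xi\|^2\le\tau\delta^2$. After $s$ rounds the model has moved by at most $s\eta H$, so $\|e\|\le\epsilon:=h\eta H\tau^2/2$. By smoothness,
$$\mathbb E\Phi(\mathbf r^+)\le\Phi(\mathbf r)-\eta\tau\|g\|^2+\eta\epsilon\|g\|+\tfrac32h\eta^2\big(\tau^2\|g\|^2+\tau\delta^2+\epsilon^2\big).$$
Using $\epsilon\|g\|\le\tau\|g\|^2/4+\epsilon^2/\tau$ and $h\eta\tau\le1/6$, we get
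$$\mathbb E\Phi(\mathbf r^+)\le\Phi(\mathbf r)-\tfrac12\eta\tau\|g\|^2+\tfrac32h\eta^2\tau\delta^2+\tfrac{5\eta}{4\tau}\epsilon^2 .$$
Sum over the blocks, use $\Phi\ge0$, and divide by $\eta T/2$. ∎

## C. Proof of Theorem 3

Write $A_n$ and $B_n$ for the sets of client $n$ before and after a round. We use two facts.

**Fact 1.** For a memoryless allocation, $\phi_j$ and $\phi'_j$ are i.i.d. By Lemma 3, the cost is at least
$$\sum_j\Pr(\phi_j'<\phi_j)=\frac12\sum_j\Big(1-\sum_{n\le\infty}\Pr(\phi_j=n)^2\Big).$$

**Fact 2.** Let $X$ be the size of an intersection of independent uniform subsets of $[L]$ with fixed sizes. Then $\mathbb E|X-\mathbb EX|\le\sqrt{\mathbb EX}$. Indeed, the membership indicators of two distinct layers have nonpositive covariance, since $z(z-1)/(L(L-1))\le(z/L)^2$. Thus $\operatorname{Var}X\le\mathbb EX$.

**(a)** The clients request a given layer independently, with probabilities $p_n(1-p_n)$. This gives the plain cost. Also,
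$$\Pr(\phi_j'=n<\phi_j)=p_n(1-p_n)\prod_{l<n}(1-p_l)^2,$$
so Fact 1 gives the lower bound $R_{\rm ind}$.

For the upper bound, let $G_I$ be the set of layers $j$ with $\{n:j\in A_n\cup B_n\}=I$. For each nonempty $I$, send $\max_{n\in I}|G_I\setminus A_n|$ Vandermonde combinations of the layers in $G_I$. Here layers are viewed as vectors over a field with at least $L$ elements. Each client in $I$ can then solve for all of $G_I$, so every client recovers its new layers.

The message length is a function $\psi(x)$ of the numbers $x_\omega$ of layers with each of the $4^N$ membership patterns $\omega$. This function is 1-Lipschitz in $\ell_1$. For $n\in I$,
$$\mathbb E|G_I\setminus A_n|=\frac{1-p_n}{2-p_n}\,\mathbb E|G_I|,$$
which is largest at $n=\min I$. Moreover,
$$\sum_{I:\,\min I=n}\mathbb E|G_I|=Lp_n(2-p_n)\prod_{l<n}(1-p_l)^2 .$$
Hence $\psi(\mathbb Ex)=R_{\rm ind}$. By Fact 2 and Cauchy–Schwarz, $\mathbb E\|x-\mathbb Ex\|_1\le\sum_\omega\sqrt{\mathbb Ex_\omega}\le2^N\sqrt L$.

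**(b)** Let $V$ and $V'$ be the i.i.d. sets of clients holding a given layer before and after the round. The layer is sent unless $V'\subseteq V$. Let $Y=\{n:p_n\ge y\}$ with $y$ uniform on $[0,1]$, and let $Y'$ be a copy, with all four sets independent. For every fixed set $I$ of clients,
$$\Pr(I\subseteq V)\le\min_{n\in I}p_n=\Pr(I\subseteq Y),\qquad \Pr(V'\subseteq I)\le\min_{n\notin I}(1-p_n)=\Pr(Y'\subseteq I),$$
where an empty minimum is 1. Therefore
$$\Pr(V'\subseteq V)\le\Pr(V'\subseteq Y)\le\Pr(Y'\subseteq Y)=\tfrac12\Big(1+\sum_i\Delta_i^2\Big).$$
Drawing uniform nested sets afresh in every round gives equality.

**(c)** For the lower bound, place one client of each depth $1,\dots,L$ first, in that order. Fix $j$, and put $q_n=\Pr(\phi_j=n)$ and $v_n=1/L+q_1+\dots+q_n$.

Client $n$ holds $j$ with probability $n/L$, so $q_n\le n/L\le v_{n-1}$. It follows that
$$v_n^2-v_{n-1}^2=2v_{n-1}q_n+q_n^2\ge3q_n^2 .$$
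Since $v_0=1/L$ and $v_L=1+1/L$, summing gives $\sum_nq_n^2\le(1+2/L)/3$. Fact 1 now gives $(L-1)/3$.

For the upper bound, let $a_1=\lceil L/2\rceil$, and define $a_2,a_3,\dots$ by repeating this step on the remainder $\lfloor L/2\rfloor$. Induction gives three properties:

- every $k\le L$ is a sum of a subfamily of the $a_i$;
- $a_i\le2^{1-i}L$;
- $\sum_ia_i^2\ge L^2/3$, because $a^2+b^2/3\ge(a+b)^2/3$ for $a\ge b\ge0$.

In every round, partition the layers uniformly into cells of these sizes. Give each client the cells of a fixed subfamily whose sizes sum to its depth. This allocation is faithful and memoryless.

Let $x_{il}$ count the layers that move from cell $i$ to cell $l$. Pair these with layers moving from $l$ to $i$, send the XOR of each pair, and send the unpaired layers in plain form. A client that needs one member of a pair holds the other. By Fact 2, the cost is
$$\sum_{i<l}\mathbb E\max(x_{il},x_{li})\le\sum_{i<l}\Big(\frac{a_ia_l}L+\sqrt{\frac{a_ia_l}L}\Big)\le\frac L3+\frac{(\sum_i\sqrt{a_i})^2}{2\sqrt L}\le\frac L3+6\sqrt L .\qquad∎$$

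For the independent coded entry of Table 2, note that $q_n=\frac nL\prod_{l<n}(1-\frac lL)\le\frac nLe^{-n(n-1)/(2L)}=O(L^{-1/2})$ uniformly in $n$. Hence $\sum_nq_n^2\to0$, and Fact 1 applies.

## D. Proof of Theorem 4

By conjugation invariance, the law of $u_k$ does not depend on $S$. Taking complements shows that $u_k$ and $u_{L-k}$ have the same law. Averaging over $S$ gives
$$\mathbb Eu_k=\frac{k(L-k)}{L(L-1)}\,\mathbb E\,\#\{j:\pi(j)\ne j\}.\tag{1}$$
By Lemma 3, every message is at least as long as each client's demand. So $\max_n\mathbb Eu_{L_n}$ is always a lower bound on the cost.

**(i) implies (ii).** Take two clients of depths $k$ and $k+1$, with $2k+1\le L$. By (1), the cost in (i) is $\mathbb Eu_{k+1}$. The cost is also at least the expected maximum of the two demands. The first demand is therefore almost surely at most the second, which gives (ii).

**(ii) implies (i).** Fix $k<k'$ and a $k$-set $A$. Let $A^+$ be a uniform $k'$-superset, let $\pi\sim\nu$ be independent of it, and put $B^+=\pi(A^+)$ and $B=\pi(A)$. The pair $(B,B^+)$ has the law required of a link. Put
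$$G=B^+\setminus A,\qquad U=B\setminus A=G\cap B,\qquad U^+=B^+\setminus A^+=G\setminus A^+ .$$
Given $B^+$, the joint law is invariant under permutations of $G$. So each of $U$ and $U^+$ is a uniform subset of $G$ given its size. The conditional laws of these sizes depend only on $|G|$.

Suppose that $|U^+|$ stochastically dominates $|U|$ given $|G|$. Conditionally on $B^+$, we re-couple as follows:

1. Couple the two sizes monotonically.
2. Choose nested uniform subsets $U\subseteq U^+$ of $G$ with these sizes.
3. Draw $A^+$ given $(B^+,U^+)$, and $B$ given $(B^+,U)$, from their original conditional laws.

This preserves the laws of $(A^+,B^+)$ and of $(B,B^+)$. The conditional law of $B$ given $(A,A^+,B^+)$ is therefore a link with $U\subseteq U^+$. In the same way, the opposite domination gives a link with $U\supseteq U^+$, and equal conditional laws give a link with $U=U^+$. We use this in two cases.

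*Case $k'=k+1$.* Both sizes lie in $\{|G|-1,|G|\}$. Thus, for every $g$,
$$\Pr(|U^+|\ge g)-\Pr(|U|\ge g)=\Pr(|U^+|=|G|=g)-\Pr(|U|=|G|=g).$$
Unconditional domination, in either direction, therefore implies the same domination given $|G|$.

*Case $k'=L-k$.* Replace $(\pi,A,A^+)$ by $(\pi^{-1},(A^+)^c,A^c)$. The new pair of sets is nested and has the same sizes, and $\pi^{-1}\sim\nu$ because every permutation is conjugate to its inverse. The joint law of the counts is therefore unchanged. The replacement fixes $|G|$ and turns $|U|$ into $|U^+|$, since
$$|\pi^{-1}(A^c)\cap A^+|=|G|,\qquad|\pi^{-1}((A^+)^c)\cap A^+|=|U^+| .$$
So the two conditional laws are equal.

Let $\bar k=\max_n\min(L_n,L-L_n)$, and assume $\bar k\ge1$, since otherwise nothing is downloaded. Use the levels $1,\dots,\bar k$ and $L-\bar k,\dots,L$, which include every client depth. By (ii), the symmetry between $u_k$ and $u_{L-k}$, and the two cases, there are links under which the download sets increase along the first run, agree at $\bar k$ and $L-\bar k$, and decrease along the second run. Lemma 2 shows that the resulting online allocation is $\nu$-faithful. Its plain cost is at most $\mathbb Eu_{\bar k}$, which equals $\max_n\mathbb Eu_{L_n}$ by (1).

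**Permuting $z$ layers.** Let $Z$ be the permuted set and $X_k=|Z\cap S|$, where $|S|=k$. Given $X_k$, the variable $u_k$ is the FedRA demand of a depth-$X_k$ client in a $z$-layer model. By Theorem 1 and complementation, this demand increases stochastically with $\min(X_k,z-X_k)$. It thus suffices to show that $\Pr(s\le X_k\le z-s)$ does not decrease from $k$ to $k+1$, for $1\le s\le z/2$ and $2k+1\le L$.

Add one layer to $S$. The count changes only if this layer lies in $Z$. In that case the old count equals $i$ with probability proportional to
$$w_i=\binom ki\binom{L-1-k}{z-1-i}.$$
The interval $[s,z-s]$ is entered when $i=s-1$ and left when $i=z-s$. If $z-s>k$, then $w_{z-s}=0$. Otherwise, $\binom ki/\binom{L-1-k}i$ is nonincreasing in $i\le k$, because $k\le L-1-k$, and this gives $w_{s-1}\ge w_{z-s}$. So (ii) holds.

Finally, $\pi$ moves $z-1$ layers on average, and (1) gives the cost $\frac{z-1}{L-1}R^*$. ∎
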